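# Sharp Generalization Bounds for Bounded-Distortion Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded-distortion metric learning (BDML) fits a Mahalanobis matrix with trace at most $R$ and condition number at most $K$. Its known generalization bound is linear in $K$ and does not decrease to zero with the sample size. We determine the generalization gap up to universal constants, jointly in the distortion, the dimension, the sample size, the confidence and the training risk. At a given training risk, the distortion enters the complexity term only through $\log K$. The bound holds for independent pairs and also for the dependent nearest-neighbor pairs on which BDML is trained. It has no factor depending on the number of neighbors or on the degrees of the neighbor graph. We prove matching lower bounds for both kinds of pairs, and we extend the bound for independent pairs to Lipschitz losses.

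## 1 Introduction

A Mahalanobis metric that stretches some directions much more than others can overfit its training data. Liao, Shi, Ma, Zhu and Jia [1] control this effect by bounding the distortion of the metric, which equals the condition number of its matrix. For data in a ball of radius $\Gamma$ in $\mathbb R^d$, their Theorem 3 bounds the difference between true and empirical risk, with probability $1-\delta$, by

$$\frac{2R\Gamma^2}{d}\sqrt{\frac{2K}{\delta}\Big(\frac Kn+6K+6\Big)}. \tag{1}$$

This leaves the role of distortion unsettled, for two reasons. The quantity (1) always exceeds $4KR\Gamma^2/d$, which already bounds the loss. Its proof also treats the training pairs as independent, although BDML takes them from the nearest-neighbor graph of a single sample.

We address both points. For $K\le d$, we show that metrics with training risk at most $r$ have a gap of order $\sqrt{rV/n}+V/n$, where

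$$V\asymp R\Gamma^2\Big(\log\Big(2\min\Big\{K,\frac{4KR\Gamma^2}{rd}\Big\}\Big)+\frac Kd\log\frac1\delta\Big).$$

We also show that this order cannot be improved. For neighbor pairs, $r$ must also bound the training risk at the next few neighbor ranks, and we prove that this requirement cannot be dropped.

The upper bound has two ingredients. The first is an exponential moment inequality on the exterior algebra of $\mathbb R^d$. The second is an exact identity that expresses the deviation on neighbor pairs through hold-out deviations.

## 2 Related Work

Jin et al. [2] analyzed Frobenius-regularized metric learning by stability. Cao et al. [3] and Verma and Branson [4] proved uniform bounds for Lipschitz losses, over all pairs of a sample or over independent pairs. For the BDML class with $K\le d$, their Frobenius-norm bounds have order $R\Gamma^2\sqrt{K/(dn)}$, whatever the training risk. The robustness bounds of [5] involve covering numbers of the input space.

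For independent pairs, the matrix Chernoff inequality [6] gives a risk-dependent bound with $V\asymp R\Gamma^2\log(d/\delta)$. This bound makes no use of the distortion.

The closest precedent for the factor $\log K$ is online PCA. Against projections of rank $s$ with loss at most $B$, Warmuth and Kuzmin [7] obtain regret $\sqrt{2Bs\log(d/s)}+s\log(d/s)$. Nie et al. [8] prove matching lower bounds, and our lower bound adapts their use of the least frequent coordinates. Huang [9] used exterior algebra and Lieb's theorem to bound sums of extreme eigenvalues of random matrices. Our passage from an exponential moment to a uniform bound is a PAC-Bayesian change of measure [10]. These works do not treat neighbor pairs.

For one fixed $k$-nearest-neighbor classifier, Devroye and Wagner [11] obtained exponential bounds of width $(k/n)^{1/3}$. The leave-$p$-out bounds of [12] contain Stone's dimension-dependent constant. Bax et al. [13] reached width $\sqrt{(k+\log n)/n}$ with signed combinations of hold-out estimates. We borrow that idea, together with the use of many hold-out sizes from the stability analyses [14, 15]. Our bound must in addition be uniform over matrices and sensitive to their risk.

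## 3 Bounded-Distortion Metric Learning

We write $A\bullet B=\mathrm{Tr}(A^\top B)$ and $[n]=\{1,\dots,n\}$, and $\kappa$ is the condition number. The letters $c,C$ and the symbols $\asymp,\gtrsim$ refer to universal positive constants. All data points satisfy $\|x\|\le\Gamma$. Put

$$\mathcal M=\{M\succ0:\ \mathrm{Tr}M\le R,\ \kappa(M)\le K\},\qquad b=4\Gamma^2,\qquad \Lambda=\frac{KR}{K+d-1}.$$

We assume $K\ge2$; the upper bounds for $K=2$ cover smaller values. Every $M\in\mathcal M$ has $\lambda_{\max}(M)\le\Lambda$, because $\mathrm{Tr}M\ge\lambda_{\max}(M)(1+(d-1)/K)$.

The loss of $M$ on a pair is $M\bullet X$, where $X=(x-x')(x-x')^\top$ has trace at most $b$. BDML minimizes the average loss on target pairs over $\mathcal M$, subject to margin constraints. In the pairwise variant, $p$-BDML, these read $M\bullet X\ge\mu$ for each impostor pair. Our upper bounds are uniform over $\mathcal M$, so they cover both the pairwise and the triplet variant.

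### 3.1 Independent Pairs

**Definition 1 (Model I).** The sample consists of $n$ i.i.d. pairs, with matrices $X_1,\dots,X_n$. Set

$$\mathcal R(M)=M\bullet\mathbb EX_1,\qquad \mathcal R_{emp}(M)=\mathcal R^+(M)=\frac1n\sum_iM\bullet X_i .$$

### 3.2 Nearest-Neighbor Pairs

Let $z_1,\dots,z_n$ be i.i.d. labeled points and let $1\le k<n$. Given $z=(x,y)$ and $J\subseteq[n]$, order the points indexed by $J$ by Euclidean distance from $x$, breaking ties by index. If $(x',y')$ is the $j$-th of them, put

$$X_j(z;J)=\mathbf 1\{y=y'\}(x-x')(x-x')^\top .$$

Put $X_j(z;J)=0$ when $j>|J|$.

**Definition 2 (Model II).** Let $\widehat{\mathcal R}_j(M)=\frac1n\sum_iM\bullet X_j(z_i;[n]\setminus i)$. With $z$ a fresh point, set

$$\mathcal R_{emp}(M)=\frac1k\sum_{j\le k}\widehat{\mathcal R}_j(M),\qquad \mathcal R(M)=\frac1k\sum_{j\le k}\mathbb E_z\,M\bullet X_j(z;[n]),$$

$$\mathcal R^+(M)=\max_{j\ge1}\theta_j\widehat{\mathcal R}_j(M),\qquad \theta_j=\min\{1,\,2^{k+1}(3/4)^j\}.$$

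Up to normalization, $\mathcal R_{emp}$ is the BDML objective. The quantity $\mathcal R^+$ is computed from the sample, and it discounts ranks beyond $O(k)$ geometrically.

In both models, $\mathcal R^+$ is monotone and positively homogeneous in $M\succeq0$, and $\mathcal R_{emp}(M)\le\mathcal R^+(M)\le b\lambda_{\max}(M)$.

## 4 Generalization Bound for BDML

All proofs are in the appendix. Fix $q\in(0,1/2]$. Let $\bar q=q$ if $q>1/(2d)$, and $\bar q=0$ otherwise. For symmetric $Y,Z$, define the convex function

$$\Psi(Y,Z)=\frac13\sup_{A\succeq0,\ \lambda_{\max}(A)=1}\Big\{A\bullet Y-(A+4\bar qI)\bullet Z-2\log(1/q)\,\mathrm{Tr}A\Big\}.$$

**Lemma 1.** *Let $S$ be a sum of $n\ge0$ i.i.d. positive semidefinite $d\times d$ matrices with trace at most $1$ and mean $\Sigma$. For $|t|\le1/2$,*

$$\mathbb E\exp\Psi\big(t(S-n\Sigma),\,t^2S\big)\le1 .$$

The next lemma lets us apply this inequality to neighbor pairs. Keep each sample point independently with probability $p$. The $l$-th nearest kept point then has original rank $j$ with probability

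$$v^{p,l}_j=\binom{j-1}{l-1}p^l(1-p)^{j-l}.$$

Let $w$ be the uniform distribution on $[k]$, and let $w^0=\frac1k\sum_{l\le k}v^{1/2,l}$.

**Lemma 2.** *We have*

$$w=2w^0-\int_{1/2}^1v^{p,k+1}\,\frac{dp}{p^2}.$$

*Moreover, $\sum_jv^{p,l}_j/\theta_j\le2$ whenever $p\ge1/2$ and $l\le k+1$.*

For $0<r\le b\Lambda$ and $0<\delta<1$, define

$$L=\log\min\{K,\ 2d,\ 2b\Lambda/r\},\qquad V=bRL+b\Lambda\log(1/\delta).$$

**Theorem 1.** *The following hold in Model I and in Model II.*

*(a) Fix $\varepsilon\in(0,1/4]$ and $q\in(0,1/2]$. With probability at least $1-\delta$, every $M\succeq0$ satisfies*

$$\mathcal R(M)\le\mathcal R_{emp}(M)+12\varepsilon\big[\mathcal R^+(M)+3\bar q\lambda_{\max}(M)\mathcal R^+(I)\big]+\frac{19b}{\varepsilon n}\Big[\mathrm{Tr}(M)\log\frac1q+\lambda_{\max}(M)\log\frac1\delta\Big].$$

*(b) Fix $r\in(0,b\Lambda]$. With probability at least $1-\delta$, every $M\in\mathcal M$ with $\mathcal R^+(M)\le r$ satisfies*

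$$\mathcal R(M)\le\mathcal R_{emp}(M)+61\sqrt{\frac{rV}{n}}+76\,\frac Vn .$$

The level $r$ need not be known in advance.

**Corollary 1.** *In both models, each of the following holds for all $M\in\mathcal M$ with probability at least $1-\delta$:*

$$\mathcal R(M)-\mathcal R_{emp}(M)\le137\,b\sqrt{\frac{\Lambda\,(R\log2+\Lambda\log(1/\delta))}{n}}, \tag{2}$$

$$\mathcal R(M)-\mathcal R_{emp}(M)\le C\Big(\sqrt{\frac{\mathcal R^+(M)\,V'}{n}}+\frac{V'}n\Big),\qquad V'=bR\log K+b\Lambda\log\frac{\log_2(4n)}{\delta}. \tag{3}$$

For independent pairs, the improvement extends to the Lipschitz losses considered in [3, 4].

**Corollary 2.** *In Model I with labeled pairs, let $\ell_M=\phi(M\bullet X,y,y')$, where $\phi$ is $1$-Lipschitz in its first argument and vanishes when that argument is $0$. Fix $r\in(0,b\Lambda]$. With probability at least $1-\delta$, for every $M\in\mathcal M$ with $\mathcal R(M)\le r$, the mean of $\ell_M$ exceeds its sample average by at most $C(\sqrt{rV/n}+V/n)$.*

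**Remark.** First, consider the level $r=bR/d$, which is the largest risk the Euclidean metric $(R/d)I$ can have. Take $K\le d$ and fix $\delta$. In Model I, a gap of $\epsilon r$ with $\epsilon\le1$ is guaranteed at the following sample sizes.

| Bound | Sufficient $n$, up to constants |
|---|---|
| Liao et al. [1] | none |
| Frobenius norm [3, 4] | $dK/\epsilon^2$ |
| Matrix Chernoff [6] | $d\log d/\epsilon^2$ |
| Theorem 1 | $d\log K/\epsilon^2$ |

In Model I, the worst-case bound (2) has the order already given by the Frobenius norm. The gain there comes at smaller risks. In Model II, none of the three earlier bounds applies.

Second, part (a) also covers singular matrices, which the analysis in [1] excludes.

Third, [1] divides the objective by the number of target pairs rather than by $kn$. Let $\hat f$ be that number divided by $kn$, and let $f$ be the expected fraction of target neighbors of a fresh point. When both are positive, the appendix shows that (b) implies, with probability at least $1-2\delta$,

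$$\frac{\mathcal R(M)}{f}-\frac{\mathcal R_{emp}(M)}{\hat f}\le\frac{C}{f\hat f}\Big(\sqrt{\frac{rV}n}+\frac Vn\Big). \tag{4}$$

## 5 Optimality of the Bound

We now consider $r\ge CV/n$, the range in which the bound is at most a constant multiple of the risk level.

**Theorem 2.** *There are universal constants $c,C,\delta_0>0$ with the following property. Let $d\ge4$, $K\ge2$, $\delta\le\delta_0$ and $CV/n\le r\le b\Lambda$. In Model I there is a distribution under which, with probability greater than $\delta$, some $M\in\mathcal M$ satisfies*

$$\mathcal R^+(M)\le r\qquad\text{and}\qquad\mathcal R(M)-\mathcal R_{emp}(M)\ge c\sqrt{rV/n}.$$

*This $M$ can be taken to be the solution of $p$-BDML for a suitable fixed list of impostor constraints. The displayed conclusion also holds in Model II whenever $10k\le n\le e^{d/72}$.*

At $r\asymp V/n$, this shows that the term $V/n$ is needed as well. The use of $\mathcal R^+$ in Model II is also not an artifact of the proof.

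**Proposition 1.** *In Model II with $k=1$, Theorem 1(b) becomes false, for any choice of universal constants, if the condition $\mathcal R^+(M)\le r$ is replaced by $\mathcal R_{emp}(M)\le r$.*

## 6 Conclusions

We have determined how distortion affects the generalization gap of BDML, both for independent pairs and for the neighbor pairs the algorithm uses. The constants are not optimized. For neighbor pairs, optimality is proved only when $n$ is at most exponential in $d$, and the neighbors are the Euclidean ones, as in [1]. Extending Corollary 2 to neighbor pairs remains open.

## 7 Appendix

Facts (F1)–(F4) are stated in Section 8.

### 7.1 Proofs in Section 4

**Proof of Lemma 1.** For a symmetric $d\times d$ matrix $H$, define $H^\wedge$ on the exterior algebra of $\mathbb R^d$ by

$$H^\wedge(u_1\wedge\dots\wedge u_j)=\sum_lu_1\wedge\dots\wedge Hu_l\wedge\dots\wedge u_j .$$

The map $H\mapsto H^\wedge$ is linear. The operator $H^\wedge$ is symmetric, and its eigenvalues are the $2^d$ subset sums of the eigenvalues of $H$. Hence $\mathrm{Tr}\,e^{H^\wedge}=\det(I+e^H)$, and each summand $X$ of $S$ satisfies $0\preceq X^\wedge\preceq I$.

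Since $(1+t)^a\le1+ta$ for $a\in[0,1]$, operator monotonicity of the logarithm gives

$$\log\mathbb E\,e^{\log(1+t)X^\wedge}\preceq\log(I+t\Sigma^\wedge)\preceq t\Sigma^\wedge .$$

Put $Y=\log(1+t)S-tn\Sigma$ and $\beta=\log\frac q{1-q}$. Applying (F1) with the fixed operator $(\beta I-tn\Sigma)^\wedge$ yields $\mathbb E\det(I+e^{\beta I+Y})\le(1+e^\beta)^d$. Equivalently,

$$\mathbb Ee^{U}\le1,\qquad U=\mathrm{Tr}\,\psi(Y),\qquad\psi(y)=\log(1-q+qe^y).$$

The function $\psi$ is bounded below by each of $qy$, $\ y-\log(1/q)$ and $\log(1-q)$. Taking convex combinations, for $a\in[0,1]$ we get

$$\psi(y)\ge(q+(1-q)a)y-a\log(1/q),\qquad\psi(y)\ge ay-a\log(1/q)+\log(1-q).$$

Also $\log(1+t)\ge t-t^2$, so $Y\succeq W_t:=t(S-n\Sigma)-t^2S$.

Let $A\succeq0$ with $\lambda_{\max}(A)=1$. Apply the two scalar inequalities in an eigenbasis of $Y$, taking for $a$ the diagonal entries of $A$. This gives

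$$U\ge(qI+(1-q)A)\bullet W_t-\log(1/q)\,\mathrm{Tr}A, \tag{5}$$

$$U\ge A\bullet W_t-\log(1/q)\,\mathrm{Tr}A+d\log(1-q). \tag{6}$$

Write $\Psi$ for the random variable in the lemma.

If $q\le1/(2d)$, then $d\log(1-q)\ge-\log2\ge-\log(1/q)\,\mathrm{Tr}A$. So (6) gives $U\ge3\Psi$, and Jensen's inequality finishes the proof.

Now let $q>1/(2d)$. The scalar Chernoff calculation gives $\mathbb Ee^{\mathrm{Tr}W_{-t}}\le1$. By Hölder's inequality,

$$\mathbb E\exp\frac{U+q\,\mathrm{Tr}W_{-t}}{1+q}\le1 .$$

Since $W_t+W_{-t}=-2t^2S$ and $1-q\ge1/2$, inequality (5) gives

$$U+q\,\mathrm{Tr}W_{-t}\ge(1-q)\big[A\bullet W_t-4qt^2\,\mathrm{Tr}S-2\log(1/q)\,\mathrm{Tr}A\big].$$

The supremum of the right side over $A$ is $3(1-q)\Psi$. As $3(1-q)/(1+q)\ge1$, Jensen's inequality again gives $\mathbb Ee^\Psi\le1$. ∎

**Proof of Lemma 2.** Let $F_j(p)=\Pr(\mathrm{Bin}(j-1,p)\le k-1)$. Then $\sum_{l\le k}v^{p,l}_j=pF_j(p)$, so $F_j(1)=kw_j$ and $F_j(1/2)=2kw^0_j$. The derivative of the binomial distribution function is

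$$F_j'(p)=-k\binom{j-1}{k}p^{k-1}(1-p)^{j-1-k}=-k\,v^{p,k+1}_j/p^2 .$$

Integrating from $1/2$ to $1$ proves the identity.

For the second claim, $v^{p,l}$ is stochastically dominated by the position $\nu$ of the $(k+1)$-th head of a fair coin, and $\mathbb E(4/3)^\nu=2^{k+1}$. Now use $1/\theta_j\le1+2^{-(k+1)}(4/3)^j$. ∎

**Proof of Theorem 1(a).** We may assume $M\ne0$. Put $A=M/\lambda_{\max}(M)$.

In Model I, apply Lemma 1 to the matrices $X_i/b$ with $t=-\varepsilon$. By Markov's inequality, $\Psi\le\log(1/\delta)$ with probability at least $1-\delta$. On that event, for all $M$,

$$\mathcal R(M)-\mathcal R_{emp}(M)\le\varepsilon\big[\mathcal R_{emp}(M)+4\bar q\lambda_{\max}(M)\mathcal R_{emp}(I)\big]+\frac b{\varepsilon n}\Big[2\,\mathrm{Tr}(M)\log\frac1q+3\lambda_{\max}(M)\log\frac1\delta\Big].$$

This implies the claim.

We turn to Model II. For a weight sequence $v$, define

$$\widehat G(v)=\frac1{bn}\sum_{i,j}v_jX_j(z_i;[n]\setminus i),\qquad G(v)=\frac1{bn}\sum_{i,j}v_j\,\mathbb E_zX_j(z;[n]\setminus i),$$

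and $\Delta(v)=G(v)-\widehat G(v)$. These are linear in $v$.

*Step 1: one hold-out size.* Let $\eta\in(0,1/2]$ and $p=1-\eta$. Independently of the sample, form $B\subseteq[n]$ by including each index independently with probability $\eta$.

Condition on $B$ and on the points outside $B$. The matrices $X_l(z_i;B^c)/b$, $i\in B$, are then i.i.d. and positive semidefinite, with trace at most $1$. Let $S_B$ be their sum and let $\Sigma_B=\mathbb E_zX_l(z;B^c)/b$. Lemma 1, applied with $-t$, gives for $|t|\le1/2$

$$\mathbb E\exp\Psi\big(t(|B|\Sigma_B-S_B),\,t^2S_B\big)\le1 .$$

Given $i\in B$, the set $B^c$ keeps each element of $[n]\setminus i$ independently with probability $p$. So, for a fixed sample,

$$\mathbb E_BS_B=\eta n\,\widehat G(v^{p,l}),\qquad\mathbb E_B\big[|B|\Sigma_B\big]=\mathbb E_B\sum_{i\in B}\Sigma_B=\eta n\,G(v^{p,l}).$$

Since $e^\Psi$ is convex, Jensen's inequality over $B$ yields

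$$\mathbb E\exp\Psi\big(t\eta n\,\Delta(v),\ t^2\eta n\,\widehat G(v)\big)\le1\qquad\text{for }v=v^{p,l}. \tag{7}$$

By convexity, (7) also holds for $v=w^0$ with $\eta=1/2$.

*Step 2: mixing the sizes.* Write $v^\eta=v^{1-\eta,k+1}$. We combine the following instances of (7):

- the instance $v=w^0$, $\eta=1/2$, $t=\varepsilon$, with weight $4$;
- the instances $v=v^\eta$, $t=-\varepsilon/\sqrt\eta$, for $4\varepsilon^2\le\eta\le1/2$, with weight $\eta^{-1/2}(1-\eta)^{-2}d\eta$.

All of them have $|t|\le1/2$. Since $\int_0^{1/2}\eta^{-1/2}(1-\eta)^{-2}d\eta<2.3$, the total weight $\omega$ is at most $6.3$. By Lemma 2, the weighted sums of the two arguments of $\Psi$ are

$$Y=\varepsilon n\Big[\Delta(w)+\int_0^{4\varepsilon^2}\frac{\Delta(v^\eta)\,d\eta}{(1-\eta)^2}\Big],\qquad Z=\varepsilon^2n\Big[2\widehat G(w^0)+\int_{4\varepsilon^2}^{1/2}\frac{\widehat G(v^\eta)\,d\eta}{\sqrt\eta\,(1-\eta)^2}\Big].$$

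Convexity gives $\mathbb E\exp\Psi(Y/\omega,Z/\omega)\le1$. Hence, with probability at least $1-\delta$, for all $M$,

$$A\bullet Y\le(A+4\bar qI)\bullet Z+6.3\big[2\log(1/q)\,\mathrm{Tr}A+3\log(1/\delta)\big]. \tag{8}$$

*Step 3: the empirical terms.* By Lemma 2, $b\,M'\bullet\widehat G(v)\le2\mathcal R^+(M')$ for every $M'\succeq0$ and for $v=w^0$ or $v=v^\eta$. Also $\Delta(v^\eta)\succeq-\widehat G(v^\eta)$, and $\int_0^{4\varepsilon^2}(1-\eta)^{-2}d\eta\le4\varepsilon/3$. Multiplying (8) by $b\lambda_{\max}(M)/(\varepsilon n)$ therefore gives

$$\begin{aligned}b\,M\bullet\Delta(w)\le{}&\tfrac83\varepsilon\mathcal R^+(M)+8.6\,\varepsilon\big[\mathcal R^+(M)+4\bar q\lambda_{\max}(M)\mathcal R^+(I)\big]\\&+\frac b{\varepsilon n}\Big[12.6\,\mathrm{Tr}(M)\log\frac1q+18.9\,\lambda_{\max}(M)\log\frac1\delta\Big].\end{aligned}$$

*Step 4: returning to the true risk.* Deleting the $j$-th neighbor of $z$, for $j\le k$, replaces it by the $(k+1)$-th. Other deletions leave the first $k$ neighbors unchanged. Thus

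$$\frac1n\sum_i\frac1k\sum_{j\le k}X_j(z;[n]\setminus i)=\Big(1-\frac1n\Big)\frac1k\sum_{j\le k}X_j(z;[n])+\frac1nX_{k+1}(z;[n]).$$

It follows that $\mathcal R(M)\le b\,M\bullet G(w)+b\lambda_{\max}(M)/n$. Finally, $b\,M\bullet\widehat G(w)=\mathcal R_{emp}(M)$ and $\lambda_{\max}(M)\le\mathrm{Tr}(M)\log(1/q)/\varepsilon$. Collecting terms proves (a). ∎

**Proof of Theorem 1(b).** Take

$$q=e^{-L}=\max\{1/K,\ 1/(2d),\ r/(2b\Lambda)\}\le1/2 .$$

Every $M\in\mathcal M$ then satisfies

$$\bar q\,\lambda_{\max}(M)\,\mathcal R^+(I)\le\max\{\mathcal R^+(M),\,r\}. \tag{9}$$

Indeed, if $q=1/(2d)$, then $\bar q=0$. If $q=1/K$, then $q\lambda_{\max}(M)I\preceq M$ by the distortion constraint. If $q=r/(2b\Lambda)$, use $\lambda_{\max}(M)\mathcal R^+(I)\le b\Lambda$.

When $\mathcal R^+(M)\le r$, part (a) now bounds the gap by $48\varepsilon r+19V/(\varepsilon n)$. Choosing $\varepsilon=\min\{1/4,\sqrt{19V/(48rn)}\}$ gives at most $2\sqrt{912\,rV/n}+76V/n$. ∎

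**Proof of Corollary 1.** For (2), take $r=b\Lambda$, so that $L=\log2$. If $V/n\le r$, then $V/n\le\sqrt{rV/n}$ and (b) gives the claim. Otherwise the trivial bound $r$ suffices.

For (3), apply (b) at the levels $2^{-j}b\Lambda$, $0\le j\le\lceil\log_2n\rceil$, each with failure probability $\delta/\log_2(4n)$. The smallest level that is at least $\mathcal R^+(M)$ is at most $\max\{2\mathcal R^+(M),b\Lambda/n\}$. Conclude using $b\Lambda\le V'/\log2$. ∎

**Proof of Corollary 2.** Let $\mathcal M_r=\{M\in\mathcal M:\mathcal R(M)\le r\}$ and $\gamma(M)=|\mathcal R(M)-\mathcal R_{emp}(M)|$. Take $q=e^{-L}$ and $\varepsilon\le1/10$.

Let $\Psi_\pm$ be the random variables of Lemma 1 for the matrices $X_i/b$ and $t=\pm\varepsilon$. Then $\Psi^*=\max\{0,\Psi_+,\Psi_-\}$ has mean at most $2$. On $\mathcal M_r$ we have $\mathcal R_{emp}\le r+\gamma$, so (9) and the definition of $\Psi$ give

$$\gamma(M)\le5\varepsilon\,(r+\gamma(M))+\frac{2bRL+3b\Lambda\Psi^*}{\varepsilon n}.$$

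Rearranging and optimizing $\varepsilon$ gives $\mathbb E\sup_{\mathcal M_r}\gamma\le C(\sqrt{rV/n}+V/n)$.

By desymmetrization and contraction (F4), the Rademacher average of $\{\ell_M:M\in\mathcal M_r\}$ is at most $2\,\mathbb E\sup_{\mathcal M_r}\gamma+r/\sqrt n$. This has the same order, since $r\le V/\log2$. Finally, $|\ell_M|\le b\Lambda$ and $\mathbb E\ell_M^2\le b\Lambda r$, so the concentration inequality in (F4) completes the proof. ∎

**Proof of (4).** The proof of (a) uses only that each summand is a positive semidefinite function of a point and its neighbor, with trace at most $b$. Apply it to the $1\times1$ matrix $\mathbf 1\{y\ne y'\}$, with $q=1/2$. With probability at least $1-\delta$, this gives $\hat f-f\le C\sqrt{\log(2/\delta)/n}$.

The left side of (4) equals

$$\frac{\mathcal R-\mathcal R_{emp}}{f}+\frac{\mathcal R_{emp}\,(\hat f-f)}{f\hat f}.$$

Now use (b), $\mathcal R_{emp}\le r$ and $r\log(2/\delta)\le V$. ∎

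### 7.2 Proofs in Section 5

**Proof of Theorem 2.** We may assume $K\le d$. Otherwise replace $(K,r)$ by $(d,r/2)$, which shrinks the class and changes $\Lambda$ and $V$ by bounded factors. Let $\delta_0=e^{-27}/64$. The constant $C$ is chosen last.

*Step 1: parameters.* There are two cases.

- Case A: $RL\ge\Lambda\log(1/\delta)$. Put $s=\lceil d/(4K)\rceil$, $\ h=\max\{2,\lfloor\frac14\min\{K,b\Lambda/r\}\rfloor\}$ and $g=\max\{3,\frac19\log h\}$.
- Case B: $RL<\Lambda\log(1/\delta)$. Put $s=h=1$ and $g=\frac19\log\frac1{4\delta}\ge3$.

In Case A we have $\Lambda s\asymp R$ and $\log h\le L\le5\log h$. Hence, in both cases, $b\Lambda sg\asymp V$. Define

$$m=sh,\qquad u=\Big\lfloor\frac{nr}{4b\Lambda s}\Big\rfloor,\qquad\tau=\frac{mu}{n},\qquad\alpha=\frac R{d+(K-1)s}.$$

These choices give

$$h\le K,\qquad m\le\lfloor d/2\rfloor,\qquad\tau\le1/2,\qquad2\Lambda/9\le\alpha(K-1)\le\alpha K\le\Lambda .$$

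For $C$ large, the assumption $nr\ge CV$ also gives $u\ge4g$ and $u\ge nr/(8b\Lambda s)$.

*Step 2: the distribution.* All points have the same label. Let $d'=\lceil d/2\rceil$, and let $\xi$ be uniform on $\{\pm d'^{-1/2}\}^{d'}$, placed in the last $d'$ coordinates. With probability $1-\tau$, let $x=0$. Otherwise let

$$x=\tfrac\Gamma2(e_a+\sqrt3\,\xi),$$

where the type $a$ is uniform on $[m]$ and independent of $\xi$. In Model I the pair is $(x,0)$.

Let $n_a$ be the number of sample points of type $a$, and let $T=\sum_an_a$. Let $D_j$ be the sum of $u-n_a$ over the $j$ least frequent types. Let $P$ project onto the coordinates of the $s$ least frequent types, and set

$$M_*=\alpha(I+(K-1)P)\in\mathcal M .$$

A point of type $a$ has $x^\top M_*x=\alpha\Gamma^2(1+(K-1)P_{aa}/4)$. In Model I, therefore,

$$\mathcal R(M_*)=r_0:=\alpha\Gamma^2\tau\Big(1+\frac{K-1}{4h}\Big)\le\frac{5b\Lambda su}{16n}\le r,$$

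$$\mathcal R(M_*)-\mathcal R_{emp}(M_*)=\frac{\alpha\Gamma^2}{n}\Big(mu-T+\frac{K-1}4D_s\Big). \tag{10}$$

*Step 3: underrepresented types.* We claim that, for a universal $c_1>0$, the event

$$\mathcal E=\{T\le mu,\ \ D_s\ge c_1s\sqrt{ug}\}$$

has probability at least $4\delta$. In Case B this is (F2) applied to $n_1$.

In Case A, $\Pr(T\le mu)\ge1/2$ by (F3). Given $T\le mu$, add $mu-T$ independent uniform types. This produces counts $n_a'\ge n_a$ that are multinomial with $mu$ trials.

Let $Q$ be the number of types with $n'_a\le u-\sqrt{ug}$. By (F2), $\mathbb EQ\ge me^{-9g}\ge e^{-27}s$. By (F3), $\mathbb EQ^2\le\mathbb EQ+(\mathbb EQ)^2$. The Paley–Zygmund inequality now shows that $Q>e^{-27}s/2$ with conditional probability at least $e^{-27}/8$.

On this event, put $j=\min\{Q,s\}$, so that $D_j\ge j\sqrt{ug}$. The sequence $(D_i)$ is concave, $D_m=mu-T\ge0$, and $j\le s\le m/2$. Hence $D_s\ge D_j/2$, which proves the claim.

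On $\mathcal E$ we have $\mathcal R_{emp}(M_*)\le r_0\le r$, and the gap (10) is

$$\gtrsim\frac{b\Lambda s\sqrt{ug}}n\gtrsim\sqrt{\frac{r\,b\Lambda sg}n}\asymp\sqrt{\frac{rV}n}.$$

The implied constants do not depend on $C$. This proves the displayed conclusion in Model I.

*Step 4: the solution of $p$-BDML.* Take as impostor differences all vectors

$$v=\tfrac\Gamma2(\sigma/\sqrt m+\sqrt3\,\xi),$$

with $\sigma\in\{\pm1\}^m$ in the first $m$ coordinates and $\xi$ as above. Take the margin $\mu=r_0/\tau$.

The average of $vv^\top$ over this list is $\mathbb Exx^\top/\tau$, so every feasible $M$ has $\mathcal R(M)\ge r_0$. For diagonal $M$, each $v^\top Mv$ equals $\mathcal R(M)/\tau$, so $M_*$ is feasible. Any minimizer therefore has true risk at least, and empirical risk at most, that of $M_*$.

*Step 5: Model II.* Draw a vector $\xi_i$ for each index, independently of the types. By Hoeffding's inequality, a given inner product $\langle\xi_i,\xi_j\rangle$ is at least $1/3$ with probability at most $e^{-d/36}\le n^{-2}$. So, with probability at least $2\delta$, the event $\mathcal E$ occurs and all these inner products are below $1/3$.

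In that case, distinct nonzero sample points are at distance greater than $\Gamma$, while at least $n/2$ sample points lie at the origin. For $j\le n/2-1$, the $j$-th neighbor of every sample point is thus at the origin. Hence $\widehat{\mathcal R}_j(M_*)$ equals the empirical risk in Model I.

The assumption $nr\ge CV$ gives $n\ge C\log2$ and $r\ge b\Lambda/n$ for large $C$. For $j>n/2-1$ and $n\ge100$, we have

$$\theta_j\le2^{n/10+1}(3/4)^{n/2-1}\le1/n .$$

Together these show $\mathcal R^+(M_*)\le r$.

A fresh nonzero point, of any type, has its $k$ nearest neighbors at the origin except with probability at most $ne^{-d/36}\le1/n$. So $\mathcal R(M_*)\ge(1-1/n)r_0$. The gap is therefore smaller than in Model I by at most

$$\frac rn\le\frac{\sqrt{rV/n}}{\sqrt{n\log2}},$$

which is negligible for large $C$. ∎

**Proof of Proposition 1.** Let $n$ be large, and put $\ell=\frac12\log n$, $\ m=\lfloor\sqrt n/\ell\rfloor$ and $d=K=\lceil36\log n\rceil+1$. By Hoeffding's inequality, there are unit vectors $\xi_1,\dots,\xi_m$ orthogonal to $e_1$ with pairwise inner products below $1/3$.

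Give mass $\ell/n$ to each point $\frac\Gamma2(e_1+\sqrt3\,\xi_a)$ and the remaining mass to the origin, all with one label. By (F3), the counts of the $m$ nonzero atoms are within total variation $n^{-1/2}$ of independent Poisson$(\ell)$ variables.

Consider the event that exactly one atom is absent and every other atom, including the origin, appears at least twice. Its probability is

$$me^{-\ell}\big(1-(1+\ell)e^{-\ell}\big)^{m-1}+O(n^{-1/2})=\frac{1+o(1)}{e\ell}.$$

On this event, $M=\frac R{2d-1}\mathrm{diag}(d,1,\dots,1)\in\mathcal M$ has $\mathcal R_{emp}(M)=0$. The nearest sample point to the absent atom is the origin, so $\mathcal R(M)\ge R\Gamma^2\ell/(8n)$.

With $\delta=1/(3\ell)$ and $r=bR/n$, the modified theorem would bound the gap by $O(R\Gamma^2\log\log n/n)$. This is a contradiction for large $n$. ∎

## 8 Useful Inequalities

**(F1)** For a fixed symmetric $H$ and independent bounded symmetric random matrices $Z_i$,

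$$\mathbb E\,\mathrm{Tr}\exp\Big(H+\sum_iZ_i\Big)\le\mathrm{Tr}\exp\Big(H+\sum_i\log\mathbb Ee^{Z_i}\Big).$$

This is the iterated form of [6, Corollary 3.3], a consequence of Lieb's theorem.

**(F2)** If $N$ is binomial with success probability at most $1/2$ and mean $u$, and $3\le g\le u/4$, then $\Pr(N\le u-\sqrt{ug})\ge e^{-9g}$ [16].

**(F3)** An integer mean of a binomial variable is also its median [17]. For distinct coordinates of a multinomial vector, the events $\{n_a\le t\}$ and $\{n_{a'}\le t\}$ are negatively correlated [18]. The total variation distance between $\mathrm{Bin}(n,\tau)$ and Poisson$(n\tau)$ is at most $\tau$ [19].

**(F4)** For a function class $\mathcal F$ and independent random signs $\sigma_i$, let $\mathrm{Rad}(\mathcal F)=\mathbb E\sup_f\frac1n\sum_i\sigma_if(X_i)$. Write $Pf$ for the mean and $P_nf$ for the sample average. Then

$$\mathrm{Rad}(\mathcal F)\le2\,\mathbb E\sup_f|Pf-P_nf|+\sup_f|Pf|/\sqrt n,$$

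and composing with $1$-Lipschitz maps does not increase $\mathrm{Rad}$ [20]. If the functions take values in an interval of length $B$ and have variance at most $v$, then with probability at least $1-\delta$ [21, Theorem 2.1],

$$\sup_f(Pf-P_nf)\le4\,\mathrm{Rad}(\mathcal F)+\sqrt{\frac{2v\log(1/\delta)}n}+\frac{4B\log(1/\delta)}{3n}.$$

## References

[1] R. Liao, J. Shi, Z. Ma, J. Zhu, J. Jia. Bounded-distortion metric learning. arXiv:1505.02377, 2015.

[2] R. Jin, S. Wang, Y. Zhou. Regularized distance metric learning: theory and algorithm. NIPS, 2009.

[3] Q. Cao, Z.-C. Guo, Y. Ying. Generalization bounds for metric and similarity learning. *Machine Learning*, 2016.

[4] N. Verma, K. Branson. Sample complexity of learning Mahalanobis distance metrics. NIPS, 2015.

[5] A. Bellet, A. Habrard. Robustness and generalization for metric learning. *Neurocomputing*, 2015.

[6] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

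[7] M. Warmuth, D. Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *JMLR*, 2008.

[8] J. Nie, W. Kotłowski, M. Warmuth. Online PCA with optimal regrets. arXiv:1306.3895, 2013.

[9] D. Huang. A generalized Lieb's theorem and its applications to spectrum estimates for a sum of random matrices. arXiv:1808.05550, 2018.

[10] O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

[11] L. Devroye, T. Wagner. Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Trans. Inf. Theory*, 1979.

[12] A. Celisse, T. Mary-Huard. Theoretical analysis of cross-validation for estimating the risk of the k-nearest neighbor classifier. *JMLR*, 2018.

[13] E. Bax, L. Weng, X. Tian. Speculate-correct error bounds for k-nearest neighbor classifiers. arXiv:1410.2500.

[14] V. Feldman, J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. COLT, 2019.

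[15] O. Bousquet, Y. Klochkov, N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. COLT, 2020.

[16] P. Klein, N. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.*, 2015.

[17] R. Kaas, J. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 1980.

[18] K. Joag-Dev, F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 1983.

[19] A. Barbour, P. Hall. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*, 1984.

[20] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[21] P. Bartlett, O. Bousquet, S. Mendelson. Local Rademacher complexities. *Ann. Statist.*, 2005.
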